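# Exact Constraint Qualifications for Minimax Dirichlet Boundary Control of Parabolic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study saddle points for a linear parabolic equation in a smooth domain of $\mathbf R^N$, with bounded Dirichlet controls, bounded distributed disturbances, and two constant pointwise state bounds. The disturbance operator is assumed to be causal and to map $L^\infty$ into $L^r$ with $r>N+2$. We replace the uniform Slater-type hypotheses of Mordukhovich and Zhang by qualifications that allow the initial state and the boundary data to touch the bounds. Under them we prove pointwise Pontryagin principles in normal form for both players. The multipliers are Radon measures, possibly of infinite mass near the initial time. The controller's qualification is also necessary for its principle to hold for all costs. The same is true for the disturbance when it acts through the indicator of an open subset of the domain. An example shows that the adjoint regularity asserted in the earlier theorem fails in general.

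**Keywords:** Parabolic equations, minimax control, Dirichlet boundary controls, state constraints, constraint qualification, Pontryagin principle.

## 1 Introduction

We consider a game between a Dirichlet boundary controller and a distributed disturbance. They act on a linear parabolic equation in $Q=(0,T]\times\Omega$, whose state $y$ must stay between two constants $a<b$. Mordukhovich and Zhang [14] studied this model in connection with robust control.

Their main result, [14, Theorem 6.7], gives first-order conditions for a saddle point $(\bar u,\bar w)$, with finitely additive multipliers. Its hypotheses (CQ1) and (CQ2) require that each player, with the opponent's strategy frozen, can keep the state in $[a+\eta,b-\eta]$ throughout $Q$. This excludes an initial state that touches a bound. It also excludes an optimal control that reaches $a$ or $b$ on a set of positive measure.

We determine which qualifications are actually needed. Let $\delta(x)$ be comparable to the distance from $x$ to $\partial\Omega$.

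* The *controller* needs only a control for which $a<y<b$ at each point of $Q$. No uniformity is required near the lateral boundary or near $t=0$.
* The *disturbance* needs a strategy for which $\min\{y-a,b-y\}\ge\eta_\tau\delta$ on $[\tau,T]\times\Omega$, for every $\tau>0$ and some $\eta_\tau>0$.

Theorem 6.1 shows that each condition gives a pointwise Pontryagin principle in normal form for the player concerned. The running costs of $u$ and $w$ need not be convex or differentiable. The theorem also proves a converse: if the condition fails at a feasible pair, that pair is a saddle point of a linear cost for which the principle fails.

The results concern linear equations with smooth coefficients, smooth domains, and constant bounds. Unlike [14], we assume that the disturbance operator $B$ is causal and maps $L^\infty$ into $L^r$, $r>N+2$. Causality can be dropped under (CQ1). For the disturbance, the converse is proved when $B$ is multiplication by the indicator of a nonempty open subset of $\Omega$, which includes the identity.

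The closest work after [14] is by Arada and Raymond [3] and Arada [1]. The paper [3] decomposes finitely additive multipliers through the Stone–Čech compactification and obtains Pontryagin principles for semilinear Dirichlet problems, and [1] treats a minimax problem. Thus pointwise principles and countably additive multipliers are not new in themselves. Nor do we claim the idea of transferring state bounds to the boundary data.

In the literature known to us, the normal form is derived from sufficient conditions of interiority, stability, or inward-pointing type; see [5, 7, 10]. The recent paper [8] assumes an initial state strictly between the bounds. Degeneracy caused by initial contact is classical for ordinary differential equations [4], and the search for a weakest qualification goes back to Gould and Tolle [12]. Our contribution is the pair of qualifications above and the proof that they are exact. We know of no earlier result of this kind for the present problem.

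Section 2 states the problem and splits it between the players. Section 3 examines how a state can approach its bounds near the lateral boundary. Section 4 derives multipliers from a strategy that is uniformly feasible away from $t=0$. It uses rapid switching, as in [2, 7], with a frequency that increases as $t\downarrow0$.

Section 5 constructs such strategies and shows that they exist whenever all linear costs admit multipliers. The tools are null controllability and Grothendieck's theorem on subspaces of $L^s$ consisting of bounded functions. Section 6 contains the main theorem, two consequences, and an example. One consequence is the existence of a saddle point with a common multiplier, following Rosen's idea of normalized equilibria [16]; see [6, 13] for games governed by partial differential equations.

The letter $C$ denotes varying positive constants, and $\chi_E$ is the indicator of $E$. Formulas containing $\pm$ are asserted for both signs.

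## 2 Problem Formulation and Splitting

Let $\Omega\subset\mathbf R^N$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$. Put $Q=(0,T]\times\Omega$ and $\Sigma=(0,T]\times\Gamma$. Fix $\delta\in C^\infty(\bar\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. The system is
$$
\partial_ty+Ay=Bw+f\ \text{ in }Q,\qquad y(0)=y_0,\qquad y=u\ \text{ on }\Sigma. \tag{2.1}
$$
A measurable pair $(u,w)$ is *admissible* if $\mu\le u\le\nu$ and $c\le w\le d$ a.e. It is *feasible* if, in addition,
$$
a\le y\le b\quad\text{in }Q. \tag{2.2}
$$
We assume that $c<d$ and that $[\mu',\nu']:=[\mu,\nu]\cap[a,b]$ has positive length. The cost is
$$
J(u,w)=\int_Qg(t,x,y)+\int_Q\varphi(t,x,w)+\int_\Sigma h(t,\xi,u).
$$
We use the following hypotheses.

**(H1)** $A=-\sum\partial_i(a_{ij}\partial_j)+a_0$ is symmetric and uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$ and $a_0\ge0$.

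**(H2)** $f\in L^r(Q)$ for some $r\in(N+2,\infty)$, and $y_0\in L^\infty(\Omega)$ satisfies $a\le y_0\le b$.

**(H3)** $B$ is a bounded linear operator on $L^2(Q)$ that maps $L^\infty(Q)$ boundedly into $L^r(Q)$. It is causal: if $w=0$ for $t\le\tau$, then $Bw=0$ for $t\le\tau$.

**(H4)** $g$ is measurable in $(t,x)$ and $C^1$ in $y$. Moreover, $\sup_{|y|\le R}(|g|+|g_y|)\in L^1(Q)$ for every $R$.

**(H5)** $\varphi$ and $h$ are Carathéodory functions with $\sup_{[c,d]}|\varphi|\in L^1(Q)$ and $\sup_{[\mu,\nu]}|h|\in L^1(\Sigma)$.

Throughout, (H1)–(H3) are in force. By (H3), $B^*$ extends to a bounded map $L^{r'}(Q)\to L^1(Q)$. The values of $B^*\psi$ for $t>\tau$ depend only on those of $\psi$ for $t>\tau$.

Let $G(t,x,x')$ be the Dirichlet heat kernel of $A$. Let $P(t,x,\xi)$ be its inward conormal derivative in the last variable. Both are extended by zero to $t\le0$. The mild solution of (2.1) is
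$$
y(u,w)=e^{-tA}y_0+\mathcal G(Bw+f)+\mathcal Lu, \tag{2.3}
$$
where
$$
\mathcal GF(t,x)=\int_QG(t-t',x,x')F\,dt'dx',\qquad \mathcal Lu(t,x)=\int_\Sigma P(t-t',x,\xi)u\,dt'd\xi .
$$

**2.1. Definition.** A feasible pair $(\bar u,\bar w)$ is a *saddle point* if $J(\bar u,w)\le J(\bar u,\bar w)\le J(u,\bar w)$ whenever $(\bar u,w)$ and $(u,\bar w)$ are feasible.

As in [14], this splits into two problems:

**(P₁)** minimize $-J(\bar u,w)$ over those $w$ for which $(\bar u,w)$ is feasible;

**(P₂)** minimize $J(u,\bar w)$ over those $u$ for which $(u,\bar w)$ is feasible.

## 3 Boundary Behavior of Mild Solutions

Put $\rho(t,x)=\min\{1,\delta(x)/\sqrt t\}$. We use the known two-sided estimate [9, 15], valid for $0<t\le T$:
$$
C^{-1}e^{-C|x-x'|^2/t}\le\frac{t^{N/2}G(t,x,x')}{\rho(t,x)\rho(t,x')}\le Ce^{-|x-x'|^2/(Ct)}. \tag{3.1}
$$
The term $a_0$ changes $G$ only by a factor between $e^{-T\|a_0\|_\infty}$ and $1$. Since $G$ is smooth up to the boundary for $t>0$, letting $x'\to\xi\in\Gamma$ gives
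$$
C^{-1}e^{-C|x-\xi|^2/t}\le\frac{t^{(N+1)/2}P(t,x,\xi)}{\rho(t,x)}\le Ce^{-|x-\xi|^2/(Ct)}. \tag{3.2}
$$
In particular,
$$
P(t,x,\xi)\le C\delta(x)\big(|x-\xi|+\sqrt t\big)^{-N-2}\le C\delta(x)^{-N-1}. \tag{3.3}
$$

For $p=(t,x)$ define
$$
P_p(t',\xi)=P(t-t',x,\xi),\qquad \hat G_p(t',x')=G(t-t',x,x')/\delta(x),
$$
where the quotient is extended by continuity to $x\in\Gamma$. We also write
$$
\Delta_+(z)=b-z,\qquad\Delta_-(z)=z-a,\qquad s_*=\frac{N+2}{N+1}.
$$

**3.1. Lemma.**

(i) *The map $p\mapsto\hat G_p$ is continuous from $[0,T]\times\bar\Omega$ into $L^s(Q)$ for $1\le s<s_*$. Hence $|\mathcal GF|\le C\delta\|F\|_{L^r}$.*

(ii) *The map $p\mapsto P_p$ is continuous from $Q$ into $L^1(\Sigma)$, and $0\le1-\mathcal L1\le C\delta/\sqrt t$.*

(iii) *The states of admissible pairs are continuous and uniformly bounded on $Q$. For a constant $C_0$ independent of the pair,*
$$
\Delta_\pm(y(u,w))\ge\mathcal L\Delta_\pm(u)-C_0\delta. \tag{3.4}
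$$

(iv) *If $(u,w)$ is feasible, then $\mu'\le u\le\nu'$ a.e.*

*Proof.* By (3.1),
$$\hat G_p(t',x')\le C(t-t')^{-(N+1)/2}e^{-|x-x'|^2/(C(t-t'))}.$$
The right side is bounded in $L^s(Q)$ for $s<s_*$. Continuity follows from a.e. convergence and Vitali's theorem. Since $r'<s_*$, Hölder's inequality completes (i).

The continuity in (ii) follows from (3.3) by dominated convergence. Applying the solution formula to the constant function gives
$$1=e^{-tA}1+\mathcal Ga_0+\mathcal L1.$$
This yields the estimate in (ii), and also
$$
b-y=e^{-tA}(b-y_0)+\mathcal G(a_0b-f-Bw)+\mathcal L(b-u), \tag{3.5}
$$
together with its analogue for $y-a$. Statement (iii) follows.

For (iv), let $(t,\xi)$ be a Lebesgue point of $u$ with respect to parabolic balls, and let $x\to\xi$ along the normal. By (3.3) and (ii), the kernels $P_{(t,x)}$ form an approximate identity, so $\mathcal Lu(t,x)\to u(t,\xi)$. The other terms of (2.3) tend to zero. Thus $a\le u(t,\xi)\le b$. □

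From now on, controls take values in $[\mu',\nu']$. For such a control, set
$$
D_\pm(u)=\{p\in Q:\mathcal L\Delta_\pm(u)(p)\le(2C_0+2)\delta\},\qquad\Sigma_\pm(u)=\Sigma\cap\operatorname{cl}D_\pm(u).
$$
By (3.4), for every admissible $w$,
$$
\Delta_\pm(y(u,w))\ge\tfrac12\mathcal L\Delta_\pm(u)\ge\delta\quad\text{on }Q\setminus D_\pm(u). \tag{3.6}
$$

**3.2. Lemma.** *If $p_0=(t_0,\xi_0)\in\Sigma_\pm(u)$, then the mean of $\Delta_\pm(u)$ over*
$$R_\varepsilon(p_0)=(t_0-2\varepsilon^2,t_0-\varepsilon^2)\times\{\xi\in\Gamma:|\xi-\xi_0|<\varepsilon\}$$
*is $O(\varepsilon)$ as $\varepsilon\to0$. Consequently $\Sigma_+(u)\cap\Sigma_-(u)=\emptyset$, and $\Delta_\pm(u)=0$ a.e. on $\Sigma_\pm(u)$.*

*Proof.* Take $p_n=(t_n,x_n)\in D_\pm(u)$ tending to $p_0$. For fixed $\varepsilon$ and large $n$, (3.2) gives $P_{p_n}\ge C^{-1}\delta(x_n)\varepsilon^{-N-2}$ on $R_\varepsilon(p_0)$. Therefore
$$\int_{R_\varepsilon(p_0)}\Delta_\pm(u)\le C\varepsilon^{N+2},$$
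while $|R_\varepsilon(p_0)|$ is comparable to $\varepsilon^{N+1}$. Disjointness follows from $\Delta_+(u)+\Delta_-(u)=b-a$. The last assertion follows from Lebesgue's differentiation theorem. □

The next lemma moves the state away from both bounds near $\Sigma$. The difficulty is that the variation starts at a positive time, and its two signs compete immediately afterwards.

**3.3. Lemma.** *Let $u$ take values in $[\mu',\nu']$. For a.e. $\tau\in(0,T)$ there is a function $v$, vanishing for $t\le\tau$ and satisfying $\mu'\le u+v\le\nu'$, with the following property. For every $\tau'>\tau$ there is $\varepsilon>0$ such that, on $D_\pm(u)\cap\{\delta<\varepsilon\}$,*
$$
\pm\mathcal Lv\le0,\qquad\text{and}\qquad\pm\mathcal Lv\le-\tfrac12(\nu'-\mu')\ \text{ if }t\ge\tau'.
$$

*Proof.* For $V$ in a countable base of open subsets of $\Gamma$, put
$$F_V^+(t)=\int_V(u-\mu')\,d\xi,\qquad F_V^-(t)=\int_V(\nu'-u)\,d\xi.$$
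Let $\tau$ be a Lebesgue point of all these functions and of the indicators of their zero sets.

By Lemma 3.2, the compact sets $\Sigma_\pm(u)\cap\{t\ge\tau\}$ have disjoint open neighborhoods $O_\pm$ in $\Sigma$. For $t>\tau$, put $v=\mu'-u$ on $O_+$ and $v=\nu'-u$ on $O_-$. Put $v=0$ elsewhere.

By symmetry and compactness, it suffices to examine sequences $p_n=(t_n,x_n)\in D_+(u)$ with $t_n>\tau$ that converge to a point $p_0=(t_0,\xi_0)\in\Sigma_+(u)$.

Suppose first that $t_0>\tau$. Near $p_0$ we have $v=\mu'-b+\Delta_+(u)$. Also $\mathcal L\Delta_+(u)(p_n)\to0$ and $\mathcal L1(p_n)\to1$. By (3.3), the mass of $P_{p_n}$ outside any neighborhood of $p_0$ tends to zero. Hence $\mathcal Lv(p_n)\to\mu'-b\le\mu'-\nu'$, as required.

Suppose now that $t_0=\tau$, and put $\theta_n=t_n-\tau$. We must show that $\mathcal Lv(p_n)\le0$ for large $n$. For times just after $\tau$, the positive part of $v$ vanishes on a fixed neighborhood of $\xi_0$. Thus (3.2) gives, for some $\beta>0$,
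$$
\mathcal L(\max\{v,0\})(p_n)\le C\delta(x_n)e^{-\beta/\theta_n}. \tag{3.7}
$$

Choose a base set $V\ni\xi_0$ within distance $\varepsilon_1$ of $\xi_0$, where $\varepsilon_1$ is small. We claim that $F_V^+(\tau)>0$. Otherwise $\tau$ is a density point of the set of times at which $u=\mu'$ a.e. on $V$. The mean of $\Delta_+(u)$ over $R_\varepsilon(p_0)$ then tends to $b-\mu'>0$, contrary to Lemma 3.2.

Integrating the lower bound in (3.2) over $(\tau,\tau+\theta_n/2)\times V$, we obtain for large $n$
$$
\mathcal L(\max\{-v,0\})(p_n)\ge C^{-1}\delta(x_n)e^{-8C\varepsilon_1^2/\theta_n}\,\frac{\theta_n}4F_V^+(\tau),
$$
with $C$ from (3.2). If $8C\varepsilon_1^2<\beta$, this eventually exceeds the bound (3.7). □

## 4 Multipliers in the Presence of a Strict Strategy

We write the subproblems in a common form. We also include a third setting, (P₀), in which $u$ and $w$ vary together. A *strategy* is a measurable function $v:S\to I$, with state $y_v$. The set of strategies is $\mathcal V$, and the set of feasible ones is $\mathcal F$.

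| | $S$ | $I$ | $X$ | $k(p)$, $p\in X$ |
|---|---|---|---|---|
| (P₁) | $Q$ | $[c,d]$ | $(0,T]\times\bar\Omega$ | $B^*\hat G_p$ |
| (P₂) | $\Sigma$ | $[\mu',\nu']$ | $Q$ | $P_p$ |
| (P₀) | $\Sigma\sqcup Q$ | $[\mu',\nu']$ on $\Sigma$, $[c,d]$ on $Q$ | $Q$ | $(P_p,\ \delta(x)B^*\hat G_p)$ |

In (P₂) and (P₀), define the *gaps* $\gamma_\pm[v]=\Delta_\pm(y_v)$. In (P₁), define
$$
\gamma_\pm[v](p)=\liminf_{Q\ni p'\to p}\frac{\Delta_\pm(y_v(p'))}{\delta(x')}\in(-\infty,+\infty].
$$
Put $Kv(p)=\int_Sk(p)v$, $X_\tau=X\cap\{t\ge\tau\}$, and $S_\tau=S\cap\{t>\tau\}$. Lemma 3.1 and (H3) give three properties.

**(K1)** The map $k:X\to L^1(S)$ is bounded and continuous, and $k(t,x)=0$ on $S_t$. In particular, $K$ takes weak\* convergent sequences to sequences converging uniformly on compact sets.

**(K2)** The gaps are lower semicontinuous, and $\gamma_\pm[v]=\gamma_\pm[v']\mp K(v-v')$. A strategy is feasible exactly when both gaps are nonnegative.

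**(K3)** For $\tau,\varepsilon>0$ there is a compact set $Y\subset X_\tau$ such that $\gamma_\pm[v]\ge-\varepsilon$ on $X_\tau\setminus Y$ for all $v\in\mathcal V$.

For (K3), take $Y=X_\tau$ in (P₁), and use (3.4) in the other settings.

The *contact sets* of $v\in\mathcal F$ are the closed sets $Z_\pm[v]=\{\gamma_\pm[v]=0\}$. They are disjoint. At boundary points in (P₁), this follows from (3.6) and Lemma 3.2.

**4.1. Definition.** A strategy $v$ is *strict* if $\inf_{X_\tau}\gamma_\pm[v]>0$ for every $\tau\in(0,T)$. A *multiplier* at $\bar v\in\mathcal F$ is $\lambda=\lambda^+-\lambda^-$, where $\lambda^\pm$ are nonnegative Borel measures concentrated on $Z_\pm[\bar v]$ and finite on every $X_\tau$.

By (K1), the integral $K^*\lambda=\int_Xk(p)\,d\lambda(p)$ is well defined in $L^1(S_\tau)$ for every $\tau>0$.

We repeatedly use an elementary fact.

**(E)** Let $Y$ be compact, $\gamma:Y\to[0,\infty]$ lower semicontinuous, and $z$ continuous and negative on $\{\gamma=0\}$. Then $\inf_Y(\gamma-\eta z)>0$ for all small $\eta>0$.

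Indeed, compactness gives $z\le-\varepsilon$ on $\{\gamma\le\varepsilon\}$ for some $\varepsilon>0$.

For the rest of this section, $\bar v$ minimizes $\Phi+H$ on $\mathcal F$, where:

* $H(v)=\int_S\ell(\zeta,v(\zeta))\,d\zeta$, with $\ell$ an integrably bounded Carathéodory function;
* $\Phi$ is sequentially weak\* continuous on $\mathcal V$;
* the derivative of $\Phi$ at $\bar v$ in each direction $v-\bar v$, $v\in\mathcal V$, is $\int_Sq_0(v-\bar v)$, with $q_0\in L^1(S)$.

Put $j(v)=\int_Sq_0v+H(v)$.

**4.2. Lemma.** *Suppose that a strict strategy $\tilde v$ exists. If a finite convex combination $\hat v=\sum\alpha_iv_i$ of strategies is feasible, then $\sum\alpha_ij(v_i)\ge j(\bar v)$.*

*Proof.* We first prove that
$$
\Phi(\hat v)+\sum\alpha_iH(v_i)\ge\Phi(\bar v)+H(\bar v). \tag{4.1}
$$
Let $T_n=(2^{-n-1}T,2^{-n}T]$ for $n\ge0$. Choose a nonincreasing sequence $\eta_n>0$ with $\gamma_\pm[\tilde v]\ge\eta_n$ on $X_{2^{-n-1}T}$. Fix $\varepsilon\in(0,1)$, and let $Y_n$ be given by (K3) for the time $2^{-n-1}T$ and the tolerance $\varepsilon\eta_n$.

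Divide $T_n$ into equal periods of length at most $\varepsilon$. Divide each period in the proportions $\alpha_i$, and put $v^\varepsilon=v_i$ on the $i$th part. As the period tends to zero, $(v^\varepsilon-\hat v)\chi_{T_n}$ tends to zero weak\*. By (K1), we can choose the period so short that
$$
|K((v^\varepsilon-\hat v)\chi_{T_n})|\le2^{-n-1}\varepsilon\eta_n\quad\text{on }Y_0\cup\dots\cup Y_n.
$$

Let $p$ have its time in $T_l$. Only the intervals $T_n$ with $n\ge l$ influence $p$. Hence $\gamma_\pm[v^\varepsilon](p)\ge-\varepsilon\eta_l$ if $p\in Y_l$. The same inequality holds for $p\notin Y_l$ by (K3). Therefore $(1-\varepsilon)v^\varepsilon+\varepsilon\tilde v$ is feasible.

As $\varepsilon\to0$, the indicator of the union of the $i$th parts tends weak\* to $\alpha_i$. Thus $v^\varepsilon\to\hat v$ weak\* and $H(v^\varepsilon)\to\sum\alpha_iH(v_i)$. Mixing with $\tilde v$ does not change these limits, by the uniform continuity of $\ell(\zeta,\cdot)$ and dominated convergence. The optimality of $\bar v$ now gives (4.1).

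Apply (4.1) to the combination $(1-\eta)\bar v+\sum\eta\alpha_iv_i$. Dividing by $\eta$ and letting $\eta\downarrow0$ proves the lemma. □

**4.3. Theorem.** *If a strict strategy $\tilde v$ exists, there is a multiplier $\lambda$ at $\bar v$ such that, for a.e. $\zeta\in S$,*
$$
\bar v(\zeta)\ \text{ minimizes }\ v\mapsto\ell(\zeta,v)+(q_0+K^*\lambda)(\zeta)\,v\ \text{ over }I. \tag{4.2}
$$
*Moreover,*
$$
\int\gamma_+[\tilde v]\,d\lambda^++\int\gamma_-[\tilde v]\,d\lambda^-\le\Theta:=j(\tilde v)-j(\bar v). \tag{4.3}
$$

*Proof.* Lemma 4.2 gives $\Theta\ge0$. Write $Z_\pm=Z_\pm[\bar v]$ and $Z=Z_+\cup Z_-$. On $Z_\pm$ put
$$\omega=\gamma_\pm[\tilde v]=\mp K(\tilde v-\bar v).$$
This function is continuous on $Z$ and has a positive lower bound on each $Z\cap X_\tau$.

Let $\mathcal V_0$ be the convex set of strategies that agree with $\bar v$ up to some positive time. For $v\in\mathcal V_0$ define
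$$
F_v=\pm K(v-\bar v)/\omega=-\gamma_\pm[v]/\omega\quad\text{on }Z_\pm .
$$
Then $F_v$ is bounded and continuous. By (K3), its positive part belongs to $C_0(Z)$.

Take a finite convex combination $v=\sum\alpha_iv_i$ of elements of $\mathcal V_0$. Let $\theta$ be the supremum of the positive part of $F_v$, with $\theta=0$ if $Z$ is empty. We claim that
$$
\sum\alpha_i\big(j(v_i)-j(\bar v)\big)+\theta\Theta\ge0. \tag{4.4}
$$

Let $\theta'>\theta$ and $v'=(v+\theta'\tilde v)/(1+\theta')$. Choose $\tau>0$ with $v=\bar v$ for $t\le\tau$. The gaps of $v'$ are nonnegative for $t\le\tau$. By strictness and (K3), they are also nonnegative on $X_\tau$ outside some compact set $Y$. On $Z_\pm$ we have
$$\pm K(v'-\bar v)=\frac{\omega(F_v-\theta')}{1+\theta'}<0.$$
Applying (E) on $Y$, and convexity off $Y$, shows that $\bar v+\eta(v'-\bar v)$ is feasible for small $\eta>0$. Apply Lemma 4.2 to this combination of $\bar v$, $\tilde v$, and the $v_i$. Letting $\theta'\downarrow\theta$ gives (4.4).

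Let $\Pi$ be the weak\* compact convex set of nonnegative Radon measures on $Z$ of mass at most one. For $v\in\mathcal V_0$, the function
$$
\Lambda_v(\pi)=j(v)-j(\bar v)+\Theta\int F_v\,d\pi
$$
is affine on $\Pi$. It is upper semicontinuous because the positive part of $F_v$ lies in $C_0(Z)$ and its negative part is continuous.

By (4.4), every finite convex combination of the $\Lambda_v$ has a nonnegative maximum. The minimax theorem [18] shows that the closed sets $\{\Lambda_v\ge0\}$ have the finite intersection property. Choose $\pi$ in all of them, and set $\lambda^\pm=\Theta\,\omega^{-1}\pi|_{Z_\pm}$.

Then (4.3) holds, and
$$
\int_S\big[\ell(\zeta,v)-\ell(\zeta,\bar v)+(q_0+K^*\lambda)(v-\bar v)\big]\,d\zeta\ge0\qquad\text{for all }v\in\mathcal V_0 .
$$
Take $v$ equal to a rational constant on an arbitrary measurable subset of $S_\tau$, and to $\bar v$ elsewhere. The continuity of $\ell(\zeta,\cdot)$ gives (4.2). □

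## 5 Existence of Strict Strategies

In this section we consider either (P₂), or (P₁) with $Bw=\chi_{\mathcal O}w$, where $\mathcal O\subset\Omega$ is nonempty and open. In both cases $k(p)\ge0$.

We need the observability inequality of Fursikov and Imanuvilov [11]. For $\tau_1<\tau_2$ and a nonempty open set $\mathcal O'\subset\Omega$, the solutions of $-\partial_t\phi+A\phi=0$ with zero Dirichlet data satisfy
$$
\|\phi(\tau_1)\|_{L^2(\Omega)}\le C\|\phi\|_{L^2((\tau_1,\tau_2)\times\mathcal O')}.
$$
Applying it on a smaller cylinder and using interior estimates, we may replace the norm on the right by the $L^1$ norm. Duality then gives the following property in (P₁).

**(NC)** With zero forcing, any $z\in L^\infty(\Omega)$ at time $\tau_1$ can be steered to zero at time $\tau_2$ by some $v\in L^\infty(S)$, supported in $(\tau_1,\tau_2)$, with $\|v\|_\infty\le C\|z\|_\infty$.

Property (NC) also holds in (P₂). Extend $A$ to a larger smooth domain and extend $z$ by zero. Control from a ball outside $\bar\Omega$, and take the trace of the resulting bounded solution on $\Sigma$. The control bounds are not imposed in (NC).

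**5.1. Lemma.**

(i) *The kernels $k(p)$ of distinct points $p\in X$ with times greater than $\tau$ are linearly independent on $S_\tau$.*

(ii) *If $3\tau\le T$ and $q\in\operatorname{span}\{k(p):p\in X_{3\tau}\}$, then $\|q\|_{L^\infty(S\setminus S_\tau)}\le C_\tau\|q\|_{L^1(S_\tau)}$.*

*Proof.* (i) Suppose that a finite sum $\sum\beta_ik(t_i,x_i)$, with all $\beta_i\ne0$, vanishes on $S_\tau$. Let $t^*=\max t_i$. Choose $\tau_1\in(\tau,t^*)$ above every $t_i<t^*$.

By (NC) and linearity, each Dirichlet eigenfunction $e$ of $A$ can be reached from zero at time $t^*$ by an input supported in $(\tau_1,t^*)$. Hence
$$\sum_{t_i=t^*}\beta_ie(x_i)=0,$$
with $e/\delta$ in place of $e$ in (P₁). The eigenfunctions span a dense subspace of $W^{2,r}(\Omega)\cap W_0^{1,r}(\Omega)$, and this space embeds in $C^1(\bar\Omega)$. The identity therefore holds for every smooth $e$ vanishing on $\Gamma$, which is impossible.

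(ii) Let $v\in L^\infty(S)$ vanish on $S_\tau$. By (3.1) and (3.2), the state it generates from zero is bounded by $C\|v\|_{L^1}$ at time $2\tau$. Use (NC) to cancel this state by an input $v'$ supported in $(2\tau,3\tau)$. Then $K(v+v')=0$ on $X_{3\tau}$, so
$$\Big|\int qv\Big|=\Big|\int qv'\Big|\le C\|v\|_{L^1}\|q\|_{L^1(S_\tau)}.$$
Taking the supremum over $v$ proves (ii). □

**5.2. Proposition.** *Let $\hat v\in\mathcal F$ and $Z=Z_+[\hat v]\cup Z_-[\hat v]$. A strict strategy exists in each of the following cases:*

(a) *$Z=\emptyset$;*

(b) *$Z\cap X_\tau$ is finite for all $\tau>0$, and $\hat v$ lies a.e. in the interior of $I$.*

*Proof.* Fix $\tau_0\in(0,T)$. It suffices to find a feasible strategy whose gaps have positive infima on $X_{\tau_0}$. A countable convex combination of such strategies, with $\tau_0\downarrow0$, is then strict.

Choose $0<\tau<\tau'<\tau_0$ so that no point of $Z$ has its time in $[\tau,\tau']$. In (P₂), also choose $\tau$ as in Lemma 3.3 for $\hat v$, and let $v$ be the variation given there. In (P₁), put $v=0$.

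In case (a), put $v_1=0$. In case (b), the sets $S_{\tau'}\cap\{\operatorname{dist}(\hat v,\partial I)\ge1/n\}$ exhaust $S_{\tau'}$ up to a null set. By Lemma 5.1(i), bounded functions supported in one of these sets give arbitrary values of $Kv_1$ on the finite set $Z\cap X_\tau$. Thus in both cases we can arrange that
$$
z:=K(v+v_1)\quad\text{satisfies}\quad\pm z<0\ \text{ on }Z_\pm[\hat v]\cap X_\tau .
$$
For small $\eta>0$, the function $v_\eta=\hat v+\eta(v+v_1)$ is a strategy. Its gaps coincide with those of $\hat v$ for $t\le\tau$. In (P₁), the set $X_\tau$ is compact, and (E) finishes the proof.

In (P₂), we have $\pm v\le\Delta_\pm(\hat v)$ and $|v_1|\le C\Delta_\pm(\hat v)$. We consider three regions.

1. Outside $D_\pm(\hat v)$, (3.6) gives $\pm z\le C\gamma_\pm[\hat v]$. Hence $\gamma_\pm[v_\eta]\ge\delta/2$ for small $\eta$.
2. On $D_\pm(\hat v)$, we have $|\mathcal Lv_1|\le C\delta$, and $\mathcal Lv_1=0$ for $t\le\tau'$. By Lemma 3.3, there is $\varepsilon>0$ such that $\pm z\le0$ on $D_\pm(\hat v)\cap\{\delta<\varepsilon\}$. There, moreover, $\pm z\le-(\nu'-\mu')/4$ for $t\ge\tau'$.
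3. On the compact set $X_\tau\cap\{\delta\ge\varepsilon\}$, fact (E) applies.

Consequently, for small $\eta$, the control $u=v_\eta$ is feasible and $\gamma_\pm[u]\ge C^{-1}\delta$ on $X_{\tau'}$.

It remains to remove the factor $\delta$. Put $m=(\mu'+\nu')/2$ and $u'=u+\eta'\chi_{S_{\tau'}}(m-u)$. By (3.4), on $X_{\tau'}$,
$$
\pm\mathcal L\big(\chi_{S_{\tau'}}(m-u)\big)\le\mathcal L\Delta_\pm(u)\le\gamma_\pm[u]+C_0\delta\le C\gamma_\pm[u].
$$
For small $\eta'>0$, the control $u'$ is therefore feasible, and $\gamma_\pm[u']\ge\frac12\gamma_\pm[u]$ on $X_{\tau'}$. Also $\Delta_\pm(u')\ge\eta'\Delta_\pm(m)>0$ on $S_{\tau'}$, so (3.4) gives
$$
\gamma_\pm[u'](t,x)\ge\eta'\Delta_\pm(m)\,\mathcal L1(t-\tau',x)-C_0\delta(x).
$$
By Lemma 3.1(ii), the right side has a positive lower bound for $t\ge\tau_0$ and small $\delta$. The preceding estimate covers the rest of $X_{\tau_0}$. □

We can now prove the converse of Theorem 4.3.

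**5.3. Theorem.** *Let $\bar v\in\mathcal F$ and $1\le s<s_*$. Suppose that, whenever $q\in L^s(S)$ and $\bar v$ minimizes $\int qv$ on $\mathcal F$, there is a multiplier $\lambda$ at $\bar v$ such that $\bar v(\zeta)$ minimizes $(q+K^*\lambda)(\zeta)v$ over $I$ for a.e. $\zeta$. Then a strict strategy exists.*

*Proof.* **Step 1: a strategy with minimal contact.** Let $(v_n)_{n\ge1}$ be dense in $\mathcal F$ for the $L^1$ norm. Put
$$
\hat v=\sum2^{-n}v_n,\qquad Z=Z_+[\hat v]\cup Z_-[\hat v],\qquad E=\{\hat v\in\partial I\}.
$$
All feasible strategies agree a.e. on $E$. By (K2), each point of $Z_\pm[\hat v]$ belongs to $Z_\pm[v]$ for every $v\in\mathcal F$. Thus the closed subspace
$$
M=\Big\{q\in L^s(S):\int q(v-\bar v)=0\ \text{ for all }v\in\mathcal F\Big\}
$$
contains $L^s(E)$ and all the kernels $k(p)$ with $p\in Z$. We verify case (b) of Proposition 5.2.

**Step 2: $E$ is null.** Let $m$ be the midpoint of $I$, and put $S^+=\{\bar v\le m\}$ and $S^-=\{\bar v>m\}$. The minimum condition gives $q+K^*\lambda\ge0$ on $S^+$ and $q+K^*\lambda\le0$ on $S^-$.

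For $q\in M$, the hypothesis applies to both $q$ and $-q$. Adding the corresponding measures, we get
$$
|q|\le K^*\pi^\pm\quad\text{a.e. on }S^\pm, \tag{5.1}
$$
where $\pi^\pm\ge0$ is concentrated on $Z_\pm[\bar v]$ and finite on each $X_\tau$.

Fix $s_0\in(s,s_*)$. The norms $\|k(p)\|_{L^{s_0}(S^\pm)}$ are bounded uniformly in $p\in Z_\pm[\bar v]$. In (P₁), this is Lemma 3.1(i). In (P₂), we have $Z_\pm[\bar v]\subset D_\pm(\bar v)$ and $\Delta_\pm(\bar v)\ge\Delta_\pm(m)>0$ on $S^\pm$. Hence $\int_{S^\pm}P_p\le C\delta(x)$, and (3.3) yields
$$
\int_{S^\pm}P_p^{\,s_*}\le C\delta(x)^{1-(N+1)(s_*-1)}=C .
$$
By (5.1) and Minkowski's inequality, every $q\in M$ lies in $L^{s_0}(S_\tau)$ for all $\tau>0$. Since $L^s(E)\subset M$, the set $E$ is null.

**Step 3: $Z$ is finite away from $t=0$.** Otherwise, for some $\tau>0$, there are distinct points $p_n\in Z\cap X_{3\tau}$ converging in $[3\tau,T]\times\bar\Omega$. Let $M_0\subset M$ be the closed span of the $k(p_n)$. It has infinite dimension by Lemma 5.1(i).

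We construct increasing sets $W_l\subset S_\tau$, exhausting $S_\tau$ up to a null set, on each of which every $q\in M_0$ is bounded.

In (P₁), the elements of $M_0$ vanish for $x\notin\mathcal O$. In $(0,T)\times\mathcal O$ they solve $-\partial_tq+Aq=0$ outside the closed countable set $\operatorname{cl}\{p_n\}$. Interior regularity and a compact exhaustion give the sets $W_l$.

In (P₂), take
$$
W_l=\bigcup_\pm\big\{\zeta\in S^\pm\cap S_\tau:\operatorname{dist}(\zeta,Z_\pm[\bar v])\ge1/l\big\}.
$$
Boundedness follows from (5.1) and (3.3). These sets exhaust $S_\tau$ because $\Sigma\cap\operatorname{cl}Z_\pm[\bar v]\subset\Sigma_\pm(\bar v)$, and the latter set meets $S^\pm$ in a null set by Lemma 3.2.

By Step 2 and the closed graph theorem, $\|q\|_{L^{s_0}(S_\tau)}\le C\|q\|_{L^s(S)}$ on $M_0$. Lemma 5.1(ii), which extends to $M_0$ by continuity, and Hölder's inequality now give
$$
\|q\|_{L^s(S)}\le C\|q\|_{L^s(S_\tau)}\le C\|q\|_{L^s(W_l)}+C|S_\tau\setminus W_l|^{1/s-1/s_0}\|q\|_{L^s(S)}.
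$$
For large $l$, the last term can be absorbed. Restriction then maps $M_0$ isomorphically onto a closed subspace of $L^s(W_l)$ contained in $L^\infty(W_l)$.

On a finite measure space, such a subspace is finite-dimensional by Grothendieck's theorem [17, Theorem 5.2]. This is a contradiction. Proposition 5.2(b) now applies. □

## 6 Necessary Optimality Conditions with State Constraints

Let $(\bar u,\bar w)$ be feasible, with state $\bar y$, and write $\bar g_y=g_y(t,x,\bar y)$. The qualification conditions are as follows.

**(Q1)** There is an admissible $\tilde w$ such that $y=y(\bar u,\tilde w)$ satisfies
$$\inf_{[\tau,T]\times\Omega}\frac{\min\{y-a,b-y\}}{\delta}>0\qquad\text{for every }\tau\in(0,T).$$

**(Q2)** There is an admissible $\tilde u$ such that $a<y(\tilde u,\bar w)<b$ at every point of $Q$.

In the following two multiplier rules, all measures are nonnegative and finite on $\{t\ge\tau\}$ for each $\tau>0$.

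**(M1)** There are Borel measures $\lambda_1^\pm$ on $(0,T]\times\bar\Omega$, concentrated where $\liminf\Delta_\pm(\bar y)/\delta=0$, such that
$$
\psi=\int_Q\hat G_p\,\delta\bar g_y\,dp-\int\hat G_p\,d(\lambda_1^+-\lambda_1^-)(p)
$$
satisfies, a.e. in $Q$,
$$
\varphi(t,x,\bar w)+(B^*\psi)\bar w=\max_{c\le w\le d}\big[\varphi(t,x,w)+(B^*\psi)w\big].
$$

**(M2)** There are Borel measures $\lambda_2^+$ on $\{\bar y=b\}\subset Q$ and $\lambda_2^-$ on $\{\bar y=a\}\subset Q$ such that
$$
\sigma=\int_QP_p\,\bar g_y\,dp+\int_QP_p\,d(\lambda_2^+-\lambda_2^-)(p)
$$
satisfies, a.e. on $\Sigma$,
$$
h(t,\xi,\bar u)+\sigma\bar u=\min_{\mu'\le u\le\nu'}\big[h(t,\xi,u)+\sigma u\big].
$$

Write $\lambda_i=\lambda_i^+-\lambda_i^-$. By Lemma 3.1, $\sigma\in L^1((\tau,T)\times\Gamma)$ and $\psi\in L^s((\tau,T)\times\Omega)$ for all $\tau>0$ and $s<s_*$. The function $\psi$ solves the adjoint equation in the sense that
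$$
\int_Q\psi(\partial_tz+Az)=\int_Q\bar g_yz-\int\frac z\delta\,d\lambda_1
$$
for smooth $z$ vanishing on $\Sigma$ and near $t=0$. Thus the interior multiplier is $\lambda_1/\delta$, while the part of $\lambda_1$ on $\Sigma$ acts as a Dirichlet datum.

**6.1. Theorem.** *Assume* (H1)–(H3), *and let $(\bar u,\bar w)$ be feasible.*

(i) *Suppose that* (H4) *and* (H5) *hold and that $(\bar u,\bar w)$ is a saddle point. Then* (Q1) *implies* (M1), *and* (Q2) *implies* (M2).

(ii) *If* (Q2) *fails, then for each $s\in[1,s_*)$ there is $q\in L^s(\Sigma)$ such that $(\bar u,\bar w)$ is a saddle point of $J=\int_\Sigma qu$ and* (M2) *fails.*

(iii) *Let $Bw=\chi_{\mathcal O}w$, with $\mathcal O\subset\Omega$ nonempty and open. If* (Q1) *fails, then for each $s\in[1,s_*)$ there is $q\in L^s(Q)$ such that $(\bar u,\bar w)$ is a saddle point of $J=-\int_Qqw$ and* (M1) *fails.*

*In particular,* (Q2) *holds if and only if* (M2) *holds for every cost satisfying* (H4) *and* (H5) *that has $(\bar u,\bar w)$ as a saddle point. For $B$ as in* (iii), *the same equivalence holds between* (Q1) *and* (M1).

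*Proof.* Condition (Q1) says that (P₁) has a strict strategy. By Lemma 3.1(iv) and Proposition 5.2(a), condition (Q2) is equivalent to the existence of a strict strategy in (P₂).

Weak\* convergence of strategies implies bounded pointwise convergence of the states. By (H4) and dominated convergence, the state part of the cost has the properties required of $\Phi$ in Section 4. Apply Theorem 4.3 with
$$
\ell=-\varphi,\quad q_0=-K^*(\delta\bar g_y\,dp)\quad\text{in (P}_1),\qquad\qquad\ell=h,\quad q_0=K^*(\bar g_y\,dp)\quad\text{in (P}_2).
$$
Then (4.2) becomes (M1) and (M2), respectively. This proves (i).

Statements (ii) and (iii) are the contrapositive of Theorem 5.3. In each of them, the cost does not depend on the other player, so that player's saddle inequality is automatic. □

**6.2. Remark.** Conditions (CQ1) and (CQ2) of [14] imply (Q1) and (Q2). Under them, (4.3) gives finite multipliers. Moreover, $\lambda_1$ then has no mass on $\Sigma$, because the gaps in (P₁) are infinite there.

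Causality of $B$ is not used for (M2). It is also unnecessary for (M1) under (CQ1). In that case, Section 4 applies with $X=[0,T]\times\bar\Omega$, $\tau=0$, $\mathcal V_0=\mathcal V$, and a single time interval in Lemma 4.2.

The rules retain their content when the mass is infinite near $t=0$. If $g$ is affine in $y$, integrating either rule shows that the corresponding player cannot improve by any feasible deviation starting at a positive time.

The next result verifies (Q1) from the data alone.

**6.3. Corollary.** *Assume* (H1)–(H5), *and let $B$ be the identity. Suppose that $c+f\le a_0b-\varepsilon$ and $d+f\ge a_0a+\varepsilon$ a.e., for some $\varepsilon>0$. Then* (M1) *holds at every saddle point.*

*Proof.* Put $\beta=(d-c)/(b-a)$, and solve
$$\partial_ty+(A+\beta)y=f+c+\beta b$$
with data $y_0$ and $\bar u$. Identity (3.5) and its analogue, applied to $A+\beta$, give $\Delta_\pm(y)\ge\varepsilon\mathcal G_\beta1$. Here $\mathcal G_\beta$ is the Green operator of $A+\beta$. By (3.1), $\mathcal G_\beta1\ge\eta_\tau\delta$ for $t\ge\tau$, with $\eta_\tau>0$. Thus $\tilde w=c+\beta(b-y)$ is admissible, has state $y$, and verifies (Q1). □

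The existence result [14, Theorem 3.6] does not ensure that the state constraint holds. The following one does.

**6.4. Corollary.** *Assume* (H1)–(H5). *Let $g$ be affine in $y$, $h$ convex in $u$, and $\varphi$ concave in $w$. Suppose that some admissible pair satisfies $a<y<b$ at every point of $Q$. Then there is a saddle point at which* (M1) *and* (M2) *hold with $\lambda_1=\delta\lambda_2$.*

*Proof.* The feasible pairs form a nonempty weak\* compact convex set. The weak\* lower semicontinuous functional
$$
\int_Qg_y\,(\mathcal Lu-\mathcal GBw)+\int_\Sigma h(t,\xi,u)-\int_Q\varphi(t,x,w)
$$
attains its minimum on this set. A change in $u$ alone changes this functional by the same amount as $J$. A change in $w$ alone changes it by the opposite amount. Hence a minimizer is a saddle point.

Freeze the disturbance of the given pair and apply Proposition 5.2(a). This gives a strict strategy for (P₀). Theorem 4.3 then supplies one multiplier $\lambda_2$ on $Q$. The two components of (4.2) are (M2) and (M1), with $\lambda_1=\delta\lambda_2$. □

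Finally, we explain why the multiplier and adjoint spaces in Theorem 6.1 differ from those in [14].

**6.5. Example.** Let $B$ be the identity, and take
$$y_0=0,\quad g=0,\quad\varphi=w,\quad h=u^2,\quad a=-1,\quad[c,d]=[\mu,\nu]=[-1,1].$$
Fix $p_0=(t_0,x_0)$ with $0<t_0<T$. Choose $b$ and $\bar y$ in one of two ways.

(a) Let $x_0\in\Omega$ and $b=1$. Take $\bar y\in C_c^\infty((0,T)\times\Omega)$ with values in $[0,1]$, equal to $1$ only at $p_0$.

(b) Let $x_0\in\Gamma$ and $b=0$. Take $\bar y(p)=-\varepsilon t\,\delta(x)|p-p_0|^2$, with $\varepsilon>0$ so small that $\bar y\ge-1/2$.

Put $k=\hat G_{p_0}$. Let $\bar w=1$ where $k\le1$, and $\bar w=-1$ elsewhere. Both sets have positive measure in $\{t<t_0\}$. Set $\bar u=0$ and $f=(\partial_t+A)\bar y-\bar w\in L^\infty(Q)$.

The only contact point in (P₁) is $p_0$. Every feasible $w$ satisfies $\int k(w-\bar w)\le0$, so
$$
\int_Q(w-\bar w)\le\int_Q(1-k)(w-\bar w)\le0 .
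$$
Thus $(\bar u,\bar w)$ is a saddle point. For small $\eta>0$, the strategies $\tilde w=\bar w-\eta(1+\bar w)$ and $\tilde u=-\eta$ verify (Q1) and (Q2). In case (a) they also verify (CQ1) and (CQ2). In case (b), both (CQ1) and (CQ2) fail because $y_0=b$.

Any multiplier in (M1) is a point mass at $p_0$. It cannot vanish, since that would force $\bar w\equiv1$. Hence $\psi$ is a negative multiple of $k$.

In case (a), all hypotheses of [14, Theorem 6.7] hold. That theorem asserts a multiplier in $(L^\infty(Q))^*$ supported on the contact set, and an adjoint state in $L^\infty(0,T;L^2(\Omega))$. The contact set is null, so such a multiplier would vanish, contradicting the asserted maximum condition.

One might instead require only that the multiplier vanish outside every neighborhood of $p_0$. It then acts on continuous functions as a point mass, so the adjoint state is a nonzero multiple of $G(t_0-t,x_0,x)$. But
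$$
\|G(t_0-t,x_0,\cdot)\|_{L^2(\Omega)}^2=G(2(t_0-t),x_0,x_0)\to\infty\quad\text{as }t\uparrow t_0 .
$$
Thus the asserted regularity fails under either reading.

In case (b), the state lies strictly between its bounds throughout $Q$, yet a nonzero multiplier on $\Sigma$ is required. The lower bound in (3.1) shows that $k$ is not in $L^{s_*}$ near $p_0$. The exponent $s_*$ for the adjoint state is therefore sharp.

Now modify case (b) by taking $\bar w\equiv-1$ and redefining $f$ by the same formula. Every feasible disturbance then equals $\bar w$ before $t_0$, so (Q1) fails although $a<\bar y<b$ in $Q$. By Theorem 6.1(iii), pointwise strict feasibility, which suffices for the controller, does not suffice for the disturbance.
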